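# Nearly Tight Block-Encoding and Communication Lower Bounds for Frobenius-Bounded Semidefinite Programming

Claude

*Autonomous unpublished manuscript*

**Abstract.** The quantum alternating direction method of multipliers (QADMM) of Nie, An and Wen addresses semidefinite programs (SDPs) whose data and solutions are bounded in Frobenius norm. We ask how often any such solver must access the $n\times n$ objective matrix $C$. Our instances have orthonormal constraints, which are given for free. The matrices $C,X^*,S^*$ have Frobenius norm at most one, and $\|y^*\|_1\le R_y\le n$. For large $R_y$ and a suitable inverse-polylogarithmic accuracy, estimating the optimal value takes $\Omega(\sqrt n\,R_y^2)$ queries to a black-box Frobenius-normalized block-encoding of $C$. This is optimal up to polylogarithmic factors and reaches $\Omega(n^{5/2})$ at $R_y=n$. For $R_y=n$, the task also needs $\Omega(n^2)$ qubits of communication between the holders of $C$ and of the constraints, even with shared entanglement. The proof reduces the degree of a polynomial repeatedly, using a random matrix encoding that an SDP of linear size can decode. Finally, returning an explicit dual iterate with residual $\epsilon$ takes $\Omega(n^{5/2}/\epsilon)$ black-box queries, even with one constraint.

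## 1 Introduction

Let $C,A^{(1)},\dots,A^{(m)}$ belong to the space $\mathbb S^n$ of real symmetric matrices, and let $b\in\mathbb R^m$. Put $\mathcal A(X)=(\langle A^{(i)},X\rangle)_{i\le m}$ and $\mathcal A^*(y)=\sum_i y_iA^{(i)}$. We study the primal-dual pair

$$\min_{X\succeq0}\ \langle C,X\rangle\ \text{ s.t. }\mathcal A(X)=b,\qquad\quad \max_{y,\ S\succeq0}\ b^\top y\ \text{ s.t. }\mathcal A^*(y)+S=C, \tag{1.1}$$

with common optimal value $\mathrm{OPT}$.

Quantum multiplicative weights solvers depend on the dimensions only through $\sqrt m+\sqrt n$, but they pay polynomially for the trace of the solution [2]. Classical ADMM [3] is governed by Frobenius norms, which can be smaller than the trace by a factor $\sqrt n$.

Nie, An and Wen [1] carried this Euclidean geometry into the quantum setting. They assume $\|C\|_F,\|A^{(i)}\|_F\le1$ and an optimal triple with $\|X^*\|_F\le R_X$, $\|S^*\|_F\le R_S$ and $\|y^*\|_1\le R_y$. For $m=O(n^2)$ they state the quantum cost

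$$\widetilde O\Big(n^2\big(\kappa_A^2(1+R_y)^2+R_X\big)(R_X+R_S)^3/\epsilon^3\Big), \tag{1.2}$$

where $\kappa_A^2$ is the condition number of $\mathcal A\mathcal A^*$. The factor $n^2$ pays for tomography of each iterate.

One might hope to avoid tomography when only $\mathrm{OPT}$ is wanted, since the number of iterations is independent of $n$. Such savings exist for linear algebra. If one party holds a well-conditioned matrix and another holds a vector in its range, they can prepare the solution state with logarithmic communication [4]. We show that the semidefinite constraint removes this advantage. Appendix A discusses earlier lower bounds and the origins of our tools.

### 1.1 Our Contributions

Let $\mathcal P(n,R_y)$ be the class of instances (1.1) such that

- $\|C\|_F\le1$ and the $A^{(i)}$ are orthonormal, so that $\kappa_A=1$;
- some optimal triple has $\|X^*\|_F,\|S^*\|_F\le1$ and $\|y^*\|_1\le R_y$.

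Orthonormality gives $\|y^*\|_2=\|C-S^*\|_F\le2$, so values of $R_y$ above $2n$ add nothing. Below, $R_y$ lies between a large constant and $n$, the accuracy $\epsilon$ is below a small constant, and $a>0$ is an absolute constant.

1. **A communication lower bound.** If Alice holds $C$ and Bob holds $(\mathcal A,b)$, estimating $\mathrm{OPT}$ within $\epsilon$ takes $\Omega(R_y^{2-\epsilon^a})$ qubits. For $R_y=n$ and $\epsilon=(\log n)^{-1/a}$ this is $\Omega(n^2)$. Sending a rounded copy of $C$ classically is then optimal up to a factor $O(\log\log n)$.

2. **The block-encoding complexity of the optimal value.** The same task takes $\Omega(\sqrt n\,R_y^{2-\epsilon^a})$ queries to a black-box block-encoding of $C$. We give a matching upper bound at accuracy $(\log n)^{-1/a}$, up to polylogarithmic factors. For this query count, the term $n^2R_y^2$ in (1.2) can therefore be lowered to $\sqrt n\,R_y^2$ and no further.

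3. **The cost of explicit iterates.** Returning $(y,S)$ with dual residual $\epsilon$ takes $\Omega(n^{5/2}/\epsilon)$ black-box queries, already for $m=R_y=1$. This short argument shows that (1.2) cannot be attained with explicit output when $C$ is accessed through an arbitrary block-encoding.

| Task | Resource | Lower bound | Upper bound |
|---|---|---|---|
| $\mathrm{OPT}$ | block-encoding queries to $C$ | $\Omega(\sqrt n\,R_y^2)$ | $\widetilde O(\sqrt n\,R_y^2)$ |
| $\mathrm{OPT}$, $R_y=n$ | qubits communicated | $\Omega(n^2)$ | $O(n^2\log\log n)$ |
| $\mathrm{OPT}$, $R_y=n$ | QRAM probes, best data structure for $C$ | $\Omega(n^2/\log n)$ | $O(n^2)$ |
| explicit $(y,S)$ | block-encoding queries to $C$ | $\Omega(n^{5/2}/\epsilon)$ | $O(n^{5/2}/\epsilon)$ |

*Table 1. Bounds on $\mathcal P(n,R_y)$ at $\epsilon=(\log n)^{-1/a}$. Only the listed resource is counted.*

### 1.2 Organization

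Section 2 fixes the access models. Section 3 constructs the hard instances, Section 4 derives the bounds, and Section 5 concludes. The longer proofs are in Appendices B–E.

### 1.3 Notations

The spaces of complex and of Hermitian $q\times q$ matrices are $\mathbb M_q$ and $\mathbb H_q$. We treat them as real Euclidean spaces, with

$$\mathrm{tr}A=\mathrm{Tr}(A)/q,\qquad (A,B)=\mathrm{Re}\,\mathrm{tr}(A^\dagger B),\qquad |A|^2=(A,A).$$

A unitary matrix thus has $|A|=1$. Direct sums carry the sum of the inner products. The operator norm of a matrix is $\|A\|$, and $\langle A,B\rangle$ is the usual unnormalized inner product. Spheres and compact groups carry their uniform probability measures. The letters $c$ and $\bar c$ denote small and large positive absolute constants, which may change between occurrences.

## 2 Preliminaries

### 2.1 Optimality conditions

A feasible triple is optimal if $\langle X^*,S^*\rangle=0$. We use this in the following form. Let $X^*$ be primal feasible, and let $S^*\succeq0$ satisfy $\langle X^*,S^*\rangle=0$. Suppose that

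$$\langle S^*,X\rangle=\langle C,X\rangle-v\qquad\text{whenever }\mathcal A(X)=b. \tag{2.1}$$

Then $C-S^*$ is orthogonal to $\ker\mathcal A$, so it equals $\mathcal A^*(y^*)$ for some $y^*$. The triple is optimal and $\mathrm{OPT}=v$.

### 2.2 Block-encodings

For real symmetric $H$ with $\|H\|\le1$, let

$$U(H)=\begin{pmatrix}H&\sqrt{I-H^2}\\ \sqrt{I-H^2}&-H\end{pmatrix}.$$

A *block-encoding algorithm* is given $\mathcal A$, $b$ and $\|C\|_F$. It makes controlled queries to the self-inverse unitary $U_C=U(C/\|C\|_F)$. This is the normalization used in [1]. A lower bound for $U_C$ applies to every solver that works with an arbitrary block-encoding of that normalization.

All algorithms and protocols must succeed with probability $2/3$ on the promised inputs. Inputs are real numbers, and operations are Borel functions of the inputs known to their owner.

**Lemma 2.1 (weak queries).** Suppose that a $T$-query algorithm has oracle $U_0+\Delta$, where $U_0$ is a fixed unitary and $\|\Delta\|\le\eta$. Put $J=\lceil2eT\eta\rceil+12$. The final state is within $2^{-12}$ of a vector-valued polynomial of degree at most $J$ in the entries of $\Delta$.

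*Proof.* Purify the algorithm and expand every query. The terms containing exactly $j$ factors $\Delta$ have total norm at most $\binom Tj\eta^j\le(eT\eta/j)^j$. This is at most $2^{-j}$ for $j>J$. ∎

The power series of the square root shows that $\|U(H)-U(H')\|\le2\|H-H'\|$ when $\|H\|,\|H'\|\le1/2$. The number of monomials of degree at most $J$ in $D$ variables is

$$\binom{D+J}{J}=\sum_i\binom Di\binom Ji\le e^{2\sqrt{DJ}}. \tag{2.2}$$

### 2.3 Quantum communication

Alice and Bob may share entanglement and use any number of rounds, and Bob announces the answer. A function has a *$\Gamma$-factorization* if

$$f(x,y)=\langle\varphi(x),\psi(y)\rangle,\qquad \sup\|\varphi\|\cdot\sup\|\psi\|\le\Gamma,$$

for Hilbert-space-valued maps $\varphi$ and $\psi$.

The acceptance probability of a $T$-qubit protocol has a $4^T$-factorization [5]. Indeed, expanding the messages in the computational basis writes the accepted state as $\sum_{v\in\{0,1\}^T}(A_v(x)\otimes B_v(y))\omega_0$. Here $A_v,B_v$ are contractions and $\omega_0$ is the shared state. One can take

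$$\varphi=\bigoplus_{v,v'}(A_{v'}^\dagger A_v\otimes I)\omega_0,\qquad \psi=\bigoplus_{v,v'}(I\otimes B_v^\dagger B_{v'})\omega_0.$$

### 2.4 Classical tools

**(F1) Concentration [6].** For a Haar unitary $O\in\mathbb M_q$ and fixed $A,B$ with $|B|\le1$,
$$\Pr[|(OA,B)|>t]\le2\exp(-cq^2t^2/\|A\|^2).$$
Also, a uniform unit vector in $\mathbb H_q$ or $\mathbb M_q$ has operator norm at most $\bar c$, except with probability $e^{-q}$.

**(F2) Spherical harmonics [7].** Let $\varphi=\sum_\ell\varphi_\ell$ be the harmonic expansion of a Hilbert-space-valued $L^2$ function on the unit sphere of $\mathbb R^N$. If $(x,x')$ is a uniform pair of unit vectors with inner product $t$, then
$$\mathbb E\langle\varphi(x),\varphi(x')\rangle=\sum_\ell\|\varphi_\ell\|_{L^2}^2\,\mathbb E\big(t+i\sqrt{1-t^2}\,\xi\big)^\ell .$$
Here $\xi$ is a coordinate of a uniform unit vector in $\mathbb R^{N-1}$.

**(F3) Markov's coefficient bound [8].** If $\sum_{j\le d}c_jx^j$ is bounded by one on $[-1,1]$, then $|c_j|\le d^j/j!$.

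**(F4) Representations of the unitary group [9].** The irreducible representations $V_\lambda$ of $\mathrm U(p)$ are indexed by integer vectors $\lambda_1\ge\dots\ge\lambda_p$. We write $D_\lambda=\dim V_\lambda$. For a partition $\lambda$, this is the number of semistandard tableaux of shape $\lambda$ with entries at most $p$. On diagonal matrices the characters satisfy
$$\chi_\lambda(t)\,\mathcal V(t)=\det(t_i^{\lambda_j+p-j}),\qquad \mathcal V(t)=\prod_{i<j}(t_i-t_j).$$

**(F5) Kostant's theorem [10].** Let $\mathrm U(p)$ act on $\mathbb H_p$ by conjugation. As a graded representation, the space of complex polynomials on $\mathbb H_p$ is $\mathbb C[\mathrm{Tr}K,\dots,\mathrm{Tr}K^p]\otimes\mathcal K$. The multiplicity of $V_\lambda$ in $\mathcal K$ is the dimension of its zero weight space, and so is at most $D_\lambda$.

## 3 Hard instances for Frobenius-bounded SDP

We hide a sign $\sigma$ under $k$ layers of a random encoding. Averaging over one layer lowers the degree of any bounded polynomial test, up to a small error. Each layer enlarges the matrices by only a constant factor, and $O(\log\log n)$ layers reduce the degree from $cn^2$ to zero. Throughout,

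$$\gamma=1/512,\qquad r=10/\gamma .$$

### 3.1 Spreading and masking

Let $\mathcal B_h=\{A\in\mathbb M_q:\operatorname{rank}A\le h,\ |A|\le1\}$. For each $q$, fix a real orthogonal map $\mathcal R$ of $\mathbb M_q$ such that

$$(\mathcal RA,B)\le\bar c\sqrt{h/q}\qquad\text{for all }h\le q\text{ and }A,B\in\mathcal B_h. \tag{3.1}$$

Appendix B shows that such a map exists. For a unit vector $z\in\mathbb M_q$ and independent Haar unitaries $O_1,O_2$, define

$$\mathrm{Spr}(z)=\tfrac1{\sqrt3}\big(O_1,\ O_2,\ O_2\mathcal R(O_1z)\big)\in\mathbb M_q^3 .$$

For a unit vector $K\in\mathbb H_p$, independent Haar unitaries $V_1,\dots,V_r$ and a uniform sign, define

$$\mathrm{Mask}(K)=\mathrm{diag}\big(V_1,\dots,V_r,\ VKV^\dagger,\ \pm I\big)\in\mathbb M_{(r+2)p},\qquad V=V_r\cdots V_1 .$$

Both outputs are unit vectors. Both maps are affine once their randomness is fixed.

**Lemma 3.1 (spreading).** Let $\mathcal U:\mathbb M_q^3\to\mathbb H_{3q}$ be a uniformly random linear isometry, and let $1\le\ell\le q^2$. Suppose that $\varphi$ is a Hilbert-space-valued $L^2$ function on the unit sphere of $\mathbb H_{3q}$ with no harmonic component of degree below $\ell$. Then, for every unit $z$,

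$$\mathbb E_{\mathcal U}\big\|\mathbb E_{\mathrm{Spr}}\,\varphi(\mathcal U\,\mathrm{Spr}(z))\big\|\le(\bar c\,\ell/q^2)^{\ell/16}\,\|\varphi\|_{L^2}.$$

Masking confines the high-degree part of a bounded polynomial to representations of small dimension, up to a very small remainder. Spreading then removes that part, even when the polynomial depends on $\mathcal U$.

**Lemma 3.2 (degree reduction).** There is an absolute constant $\rho_0>0$ with the following property. Let $p=3q$ and $0<\rho\le\rho_0$. For each isometry $\mathcal U$ as above, let $P_{\mathcal U}$ be a real polynomial on $\mathbb M_{(r+2)p}$, measurable in $\mathcal U$. Suppose that it has degree at most $\rho p^2$ and is bounded by $2$ on the unit sphere. Then

$$z\longmapsto\mathbb E\,P_{\mathcal U}\big(\mathrm{Mask}(\mathcal U\,\mathrm{Spr}(z))\big)$$

is within $\bar c\rho^{1/32}$, uniformly on the unit sphere, of a polynomial of degree at most $\rho^{1+\gamma}p^2$.

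These lemmas are proved in Appendices B and C.

### 3.2 The layered encoding

Given integers $k,p_k\ge1$, put $q_j=(r+2)p_j$ and $p_{j-1}=3q_j$. Start from $K_k=\sigma I\in\mathbb H_{p_k}$, where $\sigma=\pm1$. For $j=k,\dots,1$, use fresh randomness to set

$$z_j=\mathrm{Mask}(K_j),\qquad K_{j-1}=\mathcal U_j\,\mathrm{Spr}(z_j). \tag{3.2}$$

Alice receives $K_0$ and Bob receives $\boldsymbol{\mathcal U}=(\mathcal U_1,\dots,\mathcal U_k)$. We write $\mathbb E_\pm$ for expectation given $\sigma=\pm1$.

**Proposition 3.3 (indistinguishability).** Let $\rho_0$ be sufficiently small. Suppose that

$$\rho\le\rho_0,\qquad \rho p_1^2\ge1,\qquad \rho^{(1+\gamma/2)^{k-1}}p_0^2<1 .$$

If a real function $f(K_0,\boldsymbol{\mathcal U})$ is bounded by $3/2$ and has a $\Gamma$-factorization with $\Gamma\le0.01\,e^{\rho p_1^2}$, then $|\mathbb E_+f-\mathbb E_-f|\le0.04$.

*Proof.* Put $\rho_j=\rho^{(1+\gamma/2)^{j-1}}$. For any unit $z\in\mathbb M_{q_j}$, let $f_j(z)$ be the expectation of $f$ when (3.2) is continued from $z_j=z$. Here $\mathcal U_{j+1},\dots,\mathcal U_k$ are held fixed. We approximate $f_j$ uniformly, with error at most $0.02$, by a polynomial $P_j$ of degree at most $\rho_jp_j^2$.

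For $j=1$, write $f=\langle\varphi,\psi\rangle$ and discard the harmonics of $\varphi$ of degree at least $\ell=\lfloor\rho p_1^2\rfloor+1$. The expectation of what remains is a polynomial of the required degree, because $\mathrm{Spr}$ is affine. Since $\ell/q_1^2\le2\rho_0$, Lemma 3.1 bounds the error by $\Gamma e^{-\ell}\le0.01$.

Given $P_j$, we have $|P_j|\le2$ on the sphere. Lemma 3.2 gives $P_{j+1}$ with additional error $\bar c\rho_j^{1/32}$. Its degree is at most

$$\rho_j^{1+\gamma}p_j^2=9(r+2)^2\rho_j^{1+\gamma}p_{j+1}^2\le\rho_{j+1}p_{j+1}^2 .$$

For small $\rho_0$ the additional errors sum to at most $0.01$. Finally $\rho_kp_k^2<1$, so $P_k$ is a constant. Both $\mathbb E_+f$ and $\mathbb E_-f$ are within $0.02$ of it. ∎

### 3.3 Decoding by a semidefinite program

The encoding can be undone by linear maps known to Bob and by multiplications with unitaries stored in the message. Appendix D turns this computation into one SDP with explicit optimal solutions.

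**Proposition 3.4 (decoder).** Let $p_k$ exceed a sufficiently large absolute constant. There is an instance of (1.1) of size $n_0\le\bar c\,p_0$, with orthonormal constraints, that has the following properties.

1. The matrix $C$ depends only on $K_0$, and $\|C\|_F$ is a fixed number in $[c,1]$. The pair $(\mathcal A,b)$ depends only on $\boldsymbol{\mathcal U}$ and on one further independent random isometry $\mathcal U_0$.
2. For either sign, with probability at least $0.99$, there is an optimal triple with $\|C\|,\|X^*\|,\|S^*\|\le n_0^{-1/2}$, and
$$\mathrm{OPT}=v_0+\sigma\delta_0 .$$

The numbers $v_0$ and $\delta_0\ge\bar c^{\,-k}$ depend only on $k$ and $p_k$.

## 4 Complexity analysis

### 4.1 Lower bounds for the optimal value

**Theorem 4.1.** There are absolute constants $a,\epsilon_0,R_0>0$ such that the following holds for $R_0\le R_y\le n$ and $0<\epsilon\le\epsilon_0$. Estimating $\mathrm{OPT}$ within $\epsilon$ on $\mathcal P(n,R_y)$ requires

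1. $\Omega(R_y^{2-\epsilon^a})$ qubits of communication, when Alice holds $C$ and Bob holds $(\mathcal A,b)$;
2. $\Omega(\sqrt n\,R_y^{2-\epsilon^a})$ queries to $U_C$.

Both bounds hold with $m\le R_y^2$. For $\epsilon\le(\log R_y)^{-1/a}$ they become $\Omega(R_y^2)$ and $\Omega(\sqrt n\,R_y^2)$.

*Proof.* **Parameters.** Take $\nu=\lfloor cR_y\rfloor$, with $c$ so small that $p_0\le\nu$ implies $n_0\le R_y/2$. Let $k_1=\Theta(\log(1/\epsilon))$ be the largest integer for which the bound $\bar c^{\,-k_1}$ of Proposition 3.4 exceeds $\epsilon$. Put

$$k_2=1+\Big\lceil\frac{\log\log\nu}{\log(1+\gamma/2)}\Big\rceil,\qquad k=\min(k_1,k_2),\qquad p_k=\Big\lfloor\frac{\nu}{(3r+6)^k}\Big\rfloor .$$

The factor $(3r+6)^k$ is polylogarithmic in $\nu$. For large $R_0$ we therefore have $p_k\ge\sqrt\nu$ and $\nu/2\le p_0\le\nu$. Choose

$$\rho=\rho_0\,\nu^{-2(1+\gamma/2)^{1-k}} .$$

If $k=k_2$, then $\rho\ge\rho_0e^{-2}$. If $k=k_1$, then $2(1+\gamma/2)^{1-k}\le\epsilon^a/2$ for suitable $a$ and $\epsilon_0$. In both cases

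$$\rho\ge c\,\nu^{-\epsilon^a/2}, \tag{4.1}$$

and the hypotheses of Proposition 3.3 hold.

**Instances.** Let $g=\lfloor n/n_0\rfloor$. The map $H\mapsto g^{-1/2}(H\otimes I_g)\oplus0$ is an isometry $\mathbb S^{n_0}\to\mathbb S^n$ that preserves positivity. Apply it to $C$, the $A^{(i)}$, $X^*$ and $S^*$, and keep $b$ and $y^*$. The optimality conditions are preserved. Moreover $m\le n_0^2$, so

$$\|y^*\|_1\le n_0\|C-S^*\|_F\le R_y .$$

Thus the instance belongs to $\mathcal P(n,R_y)$ with probability at least $0.99$.

Accept when the estimate exceeds $v_0$. Since $\delta_0>\epsilon$, the acceptance probability satisfies $\mathbb E_+f-\mathbb E_-f\ge0.3$. Fix a value of $\mathcal U_0$ for which this still holds.

**Communication.** Section 2.3 and Proposition 3.3 give $4^T>0.01e^{\rho p_1^2}$. Together with (4.1), this proves part 1.

**Queries.** If the $n_0\times n_0$ objective violates $\|C\|\le n_0^{-1/2}$, replace it by a fixed objective of the family that satisfies this bound. The replacement depends only on $K_0$. It does not affect the good event of Proposition 3.4, and we make it before fixing $\mathcal U_0$.

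Now $\Delta=U_C-U(0)$ has norm $O(n^{-1/2})$. Because of the tensor structure, $\Delta$ is a linear function of $D\le2n_0^2$ of its entries. By Lemma 2.1, the acceptance probability is within $10^{-3}$ of a polynomial $f'$ of degree at most $2J$ in these entries, where $J=O(1+T/\sqrt n)$.

All functions $f'(\cdot,\boldsymbol{\mathcal U})$ therefore lie in one space of bounded functions of $K_0$. By (2.2), its dimension is $d_0\le e^{2\sqrt{2DJ}}$. Choose an Auerbach basis for the supremum norm, so that the basis functions and the coordinate functionals all have norm one. This gives a $2d_0$-factorization of $f'$.

Proposition 3.3 forces $2d_0>0.01e^{\rho p_1^2}$, and hence $J\ge c\rho^2\nu^2$. Part 2 follows from (4.1). ∎

**Corollary 4.2 (arbitrary data structures).** Under the hypotheses of Theorem 4.1, let $C$ be preprocessed into $\mathrm{poly}(n)$ words of $O(\log n)$ bits, independently of $(\mathcal A,b)$. Estimating $\mathrm{OPT}$ within $\epsilon$ requires $\Omega(R_y^{2-\epsilon^a}/\log n)$ quantum probes to this memory.

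*Proof.* Bob simulates a probe by sending the address and data registers to Alice, who answers and returns them. ∎

### 4.2 Matching upper bounds

Alice can send the nearest point of an $\epsilon$-net of the Frobenius ball using $O(n^2\log(1/\epsilon))$ bits. Bob then minimizes the rounded objective over the feasible $X$ with $\|X\|_F\le1$. Sending or storing this description gives the second and third upper bounds in Table 1. The first is proved in Appendix E.

**Proposition 4.3.** For $R_y\ge1$, the optimal value on $\mathcal P(n,R_y)$ can be estimated within $\epsilon$ using $\sqrt n\,R_y^2\,\mathrm{poly}(\log n,1/\epsilon)$ queries to $U_C$.

### 4.3 The cost of explicit iterates

**Proposition 4.4.** Let $n$ be sufficiently large and $0<\epsilon\le1/15$. Returning a classical pair $(y,S)$ with $\|\mathcal A^*(y)+S-C\|_F\le\epsilon$ requires $\Omega(n^{5/2}/\epsilon)$ queries to $U_C$. This holds on instances of $\mathcal P(n,1)$ with $m=1$, $\|C\|_F=1$ and $\mathcal A(C)=0$. The same bound holds for projecting $C$ onto the positive semidefinite cone within Frobenius error $\epsilon$.

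*Proof.* Consider symmetric matrices $E$ of size $n-1$ with zero diagonal and all other entries $\pm(n-1)^{-1/2}$. At least half of them have $\|E\|\le3$. Greedy selection gives $e^{cn^2}$ such matrices that differ pairwise in at least a quarter of their off-diagonal entries.

Let $C_E$ be $(I+5\epsilon E)\oplus0$, scaled to Frobenius norm one. The scaling does not depend on $E$. These matrices are positive semidefinite and more than $2\epsilon$ apart. Take $A^{(1)}=e_ne_n^\top$ and $b=1$. Then $(e_ne_n^\top,0,C_E)$ is optimal, and either kind of output identifies $E$.

The oracles are within $O(\epsilon/\sqrt n)$ of one another. By Lemma 2.1 and (2.2), all final states lie within $2^{-12}$ of one subspace of dimension $e^{O(n\sqrt J)}$, where $J=O(1+T\epsilon/\sqrt n)$. For unit vectors in a subspace, the probabilities of correct identification sum to at most its dimension. Hence $J=\Omega(n^2)$. ∎

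The bound is attained by estimating the controlled oracle to operator error $c\epsilon/\sqrt n$ with the algorithm of [11].

Algorithm 1 of [1] uses $C$ through $\mathcal A(C)$, $\|C\|_F$ and a block-encoding. On the instances above, (1.2) would be $\widetilde O(n^2)$ at fixed accuracy. No implementation that is valid for every block-encoding can achieve this. The extra factor $\sqrt n$ is the cost of converting a block-encoding into a state whose amplitudes are the matrix entries. Proposition 4.4 does not apply to algorithms that read those entries directly from QRAM.

## 5 Conclusion

At inverse-polylogarithmic accuracy, the optimal value on $\mathcal P(n,R_y)$ has block-encoding query complexity $\widetilde\Theta(\sqrt n\,R_y^2)$ for $R_0\le R_y\le n$. At $R_y=n$, a quantum solver must extract essentially as much information as a full description of $C$. This is so even though the constraints are perfectly conditioned and every Euclidean radius is constant.

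The lower bounds for the value need a large $\ell_1$ radius and dense random constraints. Their constants are far from optimized, and the upper bounds do not count gates. It remains open whether Theorem 4.1 holds for sparse constraints, and what the best dependence of the exponent on $\epsilon$ is.

## Appendix A Literature Review

**Lower bounds for quantum SDP solvers.** Brandão and Svore [12] proved an $\Omega(\sqrt m+\sqrt n)$ bound. For block-encodings with normalization $\alpha$, van Apeldoorn and Gilyén [2] proved $\widetilde\Omega(\sqrt m\,\alpha/\epsilon)$. This is of order $n$, up to logarithms, when $m=\Theta(n^2)$, $\alpha=1$ and $1/\epsilon$ is polylogarithmic.

The larger bounds of [13, 14] embed composed Boolean functions in linear programs and count queries to the constraint data. Recent bounds for general convex optimization [15, 16] use oracle access to the feasible set. In Theorem 4.1 the feasible set is completely known. The closest communication result is the work of Montanaro and Shao [4] on regression.

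**Origins of the tools.** Reducing a quantum protocol to a polynomial by symmetrization and truncation is due to Razborov [17]. Our recursion is modeled on the hardness amplification of Bun and Thaler [18] for Boolean circuits. Bounded polynomials that vanish to high order appear in direct product theorems [19], and randomizing a product by telescoping group elements goes back to Kilian [20].

Property (3.1) is a matrix uncertainty principle of Kashin type, proved with the low-rank nets of [21]. Geometrically weighted gate penalties have been used to embed circuits in quadratic programs [22]. Lemma 2.1 is a standard fractional-query truncation. Proposition 4.4 adapts the approach of Haah, Kothari, O'Donnell and Tang [11] to unitary estimation, and Proposition 4.3 combines standard subroutines. The main new steps are Lemma 3.2 and the exact convex decoder.

## Appendix B Spreading

**Nets.** There is a set $\mathcal N_h\subset\mathcal B_h$ of size $e^{\bar chq}$ such that every real linear functional satisfies $\sup_{\mathcal B_h}\le2\max_{\mathcal N_h}$.

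To construct it, write $A\in\mathcal B_h$ as $A_1A_2$ with inner dimension $h$, where $\|A_1\|\le1$ and $\|A_2\|_F\le\sqrt q$. Take nets of relative radius $1/8$ in these two balls and form all products. The approximation error has norm at most $1/4$ and rank at most $2h$. It therefore lies in $\frac14(\mathcal B_h+\mathcal B_h)$, which gives the claim.

**Existence of $\mathcal R$.** A Haar orthogonal map satisfies $\Pr[(\mathcal RA,B)>t]\le e^{-q^2t^2}$ for fixed $A,B$ in the unit ball. A union bound over $\mathcal N_h\times\mathcal N_h$ and over $h$ gives (3.1).

**Lemma B.1.** Let $z\in\mathbb M_q$ and $v\in\mathbb M_q^3$ be unit vectors, and let $q^{-1/4}\le\theta\le1$. Then
$$\Pr\big[|(\mathrm{Spr}(z),v)|>\bar c\,\theta\big]\le\bar c\,e^{-\theta^6q^2}.$$

*Proof.* The singular value decomposition splits a unit vector of $\mathbb M_q$ into its top-$h$ part, which lies in $\mathcal B_h$, and a remainder of operator norm at most $\sqrt{q/h}$.

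Put $h_1=\lceil\theta^2q\rceil$ and $h_2=\lceil\theta^4q\rceil$. Split $z=z'+z''$ at rank $h_1$, so that $\|z''\|\le\theta^{-1}$. Split $x=\mathcal R(O_1z)=x'+x''$ at rank $h_2$, so that $\|x''\|\le\theta^{-2}$. Then

$$|x'|=\sup_{B\in\mathcal B_{h_2}}(x,B)\le\sup_{B\in\mathcal B_{h_2}}(\mathcal R(O_1z'),B)+\sup_{B\in\mathcal B_{h_2}}(O_1z'',\mathcal R^\top B).$$

The first supremum on the right is at most $\bar c\theta$ by (3.1). For the second, apply (F1) to the $e^{O(\theta^4q^2)}$ points of $\mathcal N_{h_2}$. It is at most $\bar c\theta$, except with probability $2e^{-\theta^4q^2}$.

Given $O_1$, (F1) also shows that $|(O_2x'',v_3)|\le\bar c\theta$, except with probability $2e^{-\theta^6q^2}$. The same holds for $(O_1,v_1)$ and $(O_2,v_2)$. Finally $|(O_2x',v_3)|\le|x'|$. ∎

**Proof of Lemma 3.1.** Let $Z,Z'$ be independent copies of $\mathrm{Spr}(z)$, and put $t=(Z,Z')$. Take $\xi$ as in (F2) with $N=9q^2$, and let

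$$\zeta=|t+i\sqrt{1-t^2}\,\xi|\le\min(1,|t|+|\xi|).$$

Given $Z$ and $Z'$, the pair $(\mathcal UZ,\mathcal UZ')$ is uniform with inner product $t$. Since $\zeta\le1$, (F2) gives

$$\mathbb E_{\mathcal U}\|\mathbb E_Z\varphi(\mathcal UZ)\|^2\le\sum_{j\ge\ell}\|\varphi_j\|_{L^2}^2\,\mathbb E\zeta^j\le\|\varphi\|_{L^2}^2\,\mathbb E\zeta^\ell .$$

Choose $\theta=(\ell/q^2)^{1/8}$. Lemma B.1 and the bound $\Pr[|\xi|>\theta]\le2e^{-q^2\theta^2}$ give

$$\mathbb E\zeta^\ell\le(\bar c\theta)^\ell+\bar c\,e^{-\ell/\theta^2}.$$

As $e^{-1/\theta^2}\le\theta$, this is at most $(\bar c\theta)^\ell$ after enlarging $\bar c$. Taking square roots completes the proof. ∎

## Appendix C Degree reduction

Let $\mathcal H_{\ell,\lambda}$ be the $\lambda$-isotypic part of the degree-$\ell$ spherical harmonics on $\mathbb H_p$. If it is nonzero, then $\lambda$ is a sum of at most $\ell$ roots $e_i-e_j$. The positive entries of $\lambda$, and the absolute values of its negative entries, then form partitions $\lambda^+$ and $\lambda^-$ of a common size at most $\ell$. There are at most $4^\ell$ such $\lambda$.

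The homogeneous invariants of any one degree $j\le\ell$ form a space of dimension at most $2^\ell$. Hence (F5) gives

$$\dim\mathcal H_{\ell,\lambda}\le2^\ell D_\lambda^2 . \tag{C.1}$$

Put $\Xi(w)=(2ep^2/w)^w$, with $\Xi(0)=1$. This function increases on $[0,p^2]$.

**Lemma C.1 (masking).** Let $\lambda$ be as above, with $\ell\le p^2$. For $1\le h\le p$, set
$$w=\max\Big(\sum_{i\le h}\lambda_i^+,\ \sum_{i\le h}\lambda_i^-\Big).$$

1. We have $D_\lambda\le\Xi(w)^2(ep/h)^{2\ell}$.
2. Let $P$ be a real polynomial of degree at most $d$, bounded by $2$ on the unit sphere of $\mathbb M_{(r+2)p}$. Let $\Psi_\lambda$ be the $\lambda$-isotypic part of $\Psi(K)=\mathbb EP(\mathrm{Mask}(K))$. If $w\ge1$ and $\mu:=ed\sqrt{h/p}/w\le1/2$, then on the unit sphere
$$|\Psi_\lambda|\le8D_\lambda\,\Xi(w)^{1/2}\mu^{rw}.$$

*Proof of part 1.* A tableau of shape $\lambda^\pm$ is determined by its first $h$ rows and by its columns of height above $h$. Those rows are described by a multiset of $w'\le w$ pairs (row, entry). This allows at most $\binom{p^2+w'-1}{w'}\le\Xi(w)$ choices. A column of height $j>h$ has at most $\binom pj\le(ep/h)^j$ fillings. Thus $D_{\lambda^\pm}\le\Xi(w)(ep/h)^\ell$.

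The representation $V_\lambda$ is the highest component of the tensor product of $V_{\lambda^+}$ with the dual of $V_{\lambda^-}$. This proves part 1.

*Proof of part 2.* Since $\Psi$ is real, exchanging $\lambda^+$ and $\lambda^-$ conjugates $\Psi_\lambda$. We may therefore assume that $\lambda^+$ attains $w$. If $h$ exceeds the number of parts of $\lambda^+$, lower it to that number, which only decreases $\mu$. Now $w=\lambda_1+\dots+\lambda_h\ge h$.

Fix a unit vector $K$. With $x$ Haar distributed, define the class function

$$f(g)=\mathbb E_x\Psi\big(xg^\dagger x^\dagger Kxgx^\dagger\big).$$

The character projection formula gives $\Psi_\lambda(K)=D_\lambda c_\lambda$, where $c_\lambda=\int f\,\overline{\chi_\lambda}$.

*Step 1: a bounded extension.* For $|Y|=1$, put

$$P^\circ(W_1,\dots,W_r,Y)=\tfrac12\sum_\pm P\big(\mathrm{diag}(W_1,\dots,W_r,Y,\pm\vartheta I)\big),\qquad \vartheta^2=r+1-\sum_i|W_i|^2 .$$

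Only even powers of $\vartheta$ survive. So $P^\circ$ is a polynomial of degree at most $d$ in the $W_i$, and it is bounded by $2$ when $\sum_i|W_i|^2\le r+1$. Both properties pass to

$$F(W_1,\dots,W_r)=\mathbb E\,P^\circ\big(x_1W_1x_0^\dagger,\ \dots,\ x_rW_rx_{r-1}^\dagger,\ x_rx_0^\dagger Kx_0x_r^\dagger\big),$$

where $x_0,\dots,x_r$ are independent Haar unitaries.

Suppose that the $W_i$ are unitary, and put $g=W_r\cdots W_1$. Given $x_0$, the matrices $V_i=x_iW_ix_{i-1}^\dagger$ are independent and Haar distributed. Moreover $x_rx_0^\dagger=V_r\cdots V_1\,x_0g^\dagger x_0^\dagger$. Therefore

$$F(W_1,\dots,W_r)=f(W_r\cdots W_1). \tag{C.2}$$

*Step 2: high frequencies are small.* On diagonal unitaries $t$, the function $f$ is a symmetric Laurent polynomial. Let $f_v$ be its part of total degree $v$ in $t_1,\dots,t_h$. Write $E(\zeta)=\mathrm{diag}(\zeta I_h,I_{p-h})$. For $v\ge w$ and independent uniform angles $\theta_j$, define

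$$G(\tau)=\mathbb E\Big[F\big(tE(\tau e^{i\theta_1}),E(\tau e^{i\theta_2}),\dots,E(\tau e^{i\theta_r})\big)\,e^{-iv(\theta_1+\dots+\theta_r)}\Big].$$

This is a polynomial of degree at most $d$ in the real variable $\tau$, with three properties:

- It is divisible by $\tau^{rv}$, because a surviving monomial has frequency $v$ in each angle.
- It is bounded by $2$ for $\tau^2\le p/(rh)$, by Step 1.
- It satisfies $G(1)=f_v(t)$, by (C.2).

Apply (F3) after rescaling $\tau$. The bound extends to complex coefficients by multiplying by a phase and taking real parts. We obtain

$$|f_v(t)|\le2\sum_{j\ge rv}\Big(\frac{ed\sqrt{rh/p}}{j}\Big)^j\le4\mu^{rv}.$$

Consequently $f_{\ge w}=\sum_{v\ge w}f_v$ is bounded by $8\mu^{rw}$.

*Step 3: from frequencies to characters.* Let $\varrho=(p-1,\dots,0)$. By (F4),

$$c_\lambda=\int f(t)\,\mathcal V(t)\,\overline{t^{\lambda+\varrho}}\,dt .$$

Each monomial of $\mathcal V$ has degree at most $\varrho_1+\dots+\varrho_h$ in $t_1,\dots,t_h$. We may therefore replace $f$ by $f_{\ge w}$.

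The product $f_{\ge w}\mathcal V$ is alternating under $S_h\times S_{p-h}$. So we may also replace $t^{\lambda+\varrho}$ by its signed average over this group. That average has squared $L^2$ norm $1/(h!(p-h)!)$, while $\|\mathcal V\|_{L^2}^2=p!$. The Cauchy–Schwarz inequality gives

$$|c_\lambda|\le8\mu^{rw}\binom ph^{1/2}.$$

Since $\binom ph\le\Xi(h)\le\Xi(w)$, part 2 follows. ∎

**Proof of Lemma 3.2.** Put $d=\rho p^2$. If $d<1$, every $P_{\mathcal U}$ is constant and there is nothing to prove. Otherwise $\rho^{4\gamma}p\ge1$, so $h=\lceil\rho^{4\gamma}p\rceil$ satisfies $\rho^{4\gamma}\le h/p\le2\rho^{4\gamma}$.

Expand $\Psi(K)=\mathbb E_{\mathrm{Mask}}P_{\mathcal U}(\mathrm{Mask}(K))$ in spherical harmonics, and keep the degrees at most $\rho^{1+\gamma}p^2$. Substitute $K=\mathcal U\,\mathrm{Spr}(z)$ and average. The result is a polynomial in $z$ of the required degree.

It remains to bound the components $\Psi_{\ell,\lambda}$ with $\rho^{1+\gamma}p^2<\ell\le\rho p^2$. We claim that, uniformly in $\mathcal U$,

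$$D_\lambda\|\Psi_{\ell,\lambda}\|_{L^2}\le(\bar c\rho^{-16\gamma})^\ell . \tag{C.3}$$

If $w\le\gamma\ell$, then $\Xi(w)\le(\bar c\rho^{-2})^{\gamma\ell}$. Lemma C.1(1) gives $D_\lambda\le(\bar c\rho^{-12\gamma})^\ell$, and $\|\Psi_{\ell,\lambda}\|_{L^2}\le2$.

If $w>\gamma\ell$, then $\Xi(w)\le(\bar c\rho^{-2})^w$ and $\mu\le\bar c\rho^\gamma\le1/2$. We also have $\|\Psi_{\ell,\lambda}\|_{L^2}\le\sup|\Psi_\lambda|$. Both parts of Lemma C.1, together with $r\gamma=10$, bound the left side of (C.3) by

$$8\,\Xi(w)^{9/2}\mu^{rw}(ep/h)^{4\ell}\le8(\bar c\rho)^w(e^4\rho^{-16\gamma})^\ell .$$

This proves (C.3) when $\rho_0$ is small.

Let $\varphi$ be the vector formed by a fixed orthonormal basis of $\mathcal H_{\ell,\lambda}$. It does not depend on $\mathcal U$, and $\|\varphi\|_{L^2}\le2^{\ell/2}D_\lambda$ by (C.1). The coefficient vector of $\Psi_{\ell,\lambda}$ in this basis has norm $\|\Psi_{\ell,\lambda}\|_{L^2}$. Apply Cauchy–Schwarz for each $\mathcal U$, and then Lemma 3.1 with $\ell/q^2\le9\rho$. This gives

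$$\big|\mathbb E\,\Psi_{\ell,\lambda}(\mathcal U\,\mathrm{Spr}(z))\big|\le(\bar c\rho^{1/16-16\gamma})^\ell=(\bar c\rho^{1/32})^\ell .$$

Summing over at most $4^\ell$ weights and over $\ell\ge1$ gives a total error of at most $\bar c\rho^{1/32}$. ∎

## Appendix D The decoder

We prove Proposition 3.4.

### D.1 A program of unitary multiplications

One layer of (3.2) is undone as follows.

1. Recover $(O_1,O_2,Z_3)=\sqrt3\,\mathcal U_j^\top K_{j-1}$ linearly.
2. Compute $O_2^\dagger Z_3$, and then $z_j=O_1^\dagger\mathcal R^\top(O_2^\dagger Z_3)$.
3. Read the $V_i$ and the masked matrix from the diagonal blocks of $z_j$.
4. For $i=r,\dots,1$, replace the masked matrix $H$ by $V_i^\dagger(V_i^\dagger H)^\dagger=V_i^\dagger HV_i$.

Altogether we obtain $s=k(2r+2)$ gates

$$W_0=K_0,\qquad W_t=\alpha_t(W)^\dagger\beta_t(W)\quad(1\le t\le s),\qquad W_s=\sigma I .$$

Each $\alpha_t$ and $\beta_t$ is a real linear function of one earlier matrix. It is known to Bob and has norm at most $\sqrt{r+2}$. Maps defined on Hermitian matrices are extended by first taking the Hermitian part. Every $\alpha_t(W)$ is unitary, and $|W_t|=|\beta_t(W)|=1$.

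Let $n_t'$ be the size of $W_t$. Then $n_t'\ge p_0(3r+6)^{-t}$, and $p_*:=\sum_tn_t'=O(p_0)$.

There is an absolute constant $L\ge1$ such that all $\|W_t\|\le L$, except with probability $O(e^{-p_k})$. Indeed, each $K_j$ with $j<k$ is uniform on its sphere, so (F1) bounds $\|K_j\|$ and hence $\|z_j\|$. The only other matrices to check are the $\mathcal R(O_1z_j)$. Since $\|x\|=\sqrt q\sup_{B\in\mathcal B_1}(x,B)$ on $\mathbb M_q$, (F1) and the net $\mathcal N_1$ bound these as well, except with probability $O(e^{-q_j})$.

### D.2 The semidefinite program

The variables are matrices $\widetilde W_0,\dots,\widetilde W_s$, with $\widetilde W_0$ Hermitian, and Hermitian matrices $Y_1,\dots,Y_s,Y_*$. Put $u=\mathrm{Re}\,\mathrm{tr}\widetilde W_s$ and $\omega=1/(4(1+L^2)(r+2))$. Define quadratic forms in $\widetilde W$ by

$$Q_0=|\widetilde W_0|^2,\qquad Q_t=|\widetilde W_t|^2-2|\beta_t(\widetilde W)|^2-2L^2|\alpha_t(\widetilde W)|^2,\qquad Q_{s+1}=-u^2,$$

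for $1\le t\le s$, and let $Q=\sum_{t=0}^{s+1}\omega^tQ_t$.

The form $Q$ is positive semidefinite. The negative terms of $Q_t$ have total size at most $(2\omega)^{-1}\sum_{t'<t}|\widetilde W_{t'}|^2$, and $(2\omega)^{-1}\sum_{t>t'}\omega^t\le\omega^{t'}$.

Bob can therefore write $Q(\widetilde W)=|\mathcal M\widetilde W|^2$. He takes $\mathcal M$ to be the square root of $Q$ followed by a uniformly random isometry $\mathcal U_0$ into $\mathbb M_{p_*}$. At the true point $Q(W)\le1$, and the direction of $\mathcal MW$ is uniform. Hence $\|\mathcal MW\|\le\bar c$, except with probability $e^{-p_*}$. For large $p_k$, all the norm bounds hold together with probability at least $0.99$. We assume them from now on.

Let $X$ be block diagonal, with blocks

$$LI\pm\widetilde W_0,\qquad(1\pm u)I_{p_0},\qquad G_t=\begin{pmatrix}I&\alpha_t(\widetilde W)&\beta_t(\widetilde W)\\ \cdot&I&\widetilde W_t\\ \cdot&\cdot&Y_t\end{pmatrix},\qquad G_*=\begin{pmatrix}I&\mathcal M\widetilde W\\ \cdot&Y_*\end{pmatrix}.$$

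The dots are filled in by Hermitian symmetry. These matrices have size $O(p_0)$ and form an affine space known to Bob. Over its positive semidefinite elements we minimize

$$\mathcal F=-2(K_0,\widetilde W_0)+\sum_{t=1}^s\omega^t\,\mathrm{tr}Y_t+\omega^{s+1}u+\mathrm{tr}Y_* .$$

Each term can be read from fixed blocks of $X$. In particular, the first is $(K_0,LI-\widetilde W_0)-(K_0,LI+\widetilde W_0)$. Thus $\mathcal F=\langle C,X\rangle$ for a matrix $C$ that depends only on $K_0$. Since $\omega^t/n_t'\le1/p_0$, we have $\|C\|=O(1/p_0)$. Since $|K_0|=1$, the norm $\|C\|_F=\Theta(p_0^{-1/2})$ is fixed.

### D.3 The optimality certificate

Define $X^*$ by setting

$$\widetilde W=W,\qquad Y_t=\beta_t(W)^\dagger\beta_t(W),\qquad Y_*=(\mathcal MW)^\dagger\mathcal MW .$$

The blocks $G_t$ and $G_*$ are then Gram matrices. So $X^*\succeq0$ and $\|X^*\|=O(1)$.

For a gate $t$, write $A=\alpha_t(W)$ and $B=\beta_t(W)$. Define the block columns

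$$E_1=\begin{pmatrix}-A\\I\\0\end{pmatrix},\qquad E_2=\begin{pmatrix}-B\\0\\I\end{pmatrix},\qquad E_3=\begin{pmatrix}0\\-W_t\\I\end{pmatrix}=E_2-E_1W_t .$$

The last equality uses the unitarity of $A$. Together with $\|W_t\|\le L$, it implies

$$\Lambda_t:=2L^2E_1E_1^\dagger+2E_2E_2^\dagger-E_3E_3^\dagger\succeq0 .$$

Put also $E_*=\binom{-\mathcal MW}{I}$. At $X^*$ we have $G_tE_i=0$ and $G_*E_*=0$.

Write $\partial_t=Q_t(\widetilde W)-Q_t(\widetilde W-W)$. Expanding the traces gives the following identities on the whole affine space:

$$\begin{aligned}
0&=1-2(K_0,\widetilde W_0)+\partial_0,\\
\langle\Lambda_t,G_t\rangle/n_t'&=2L^2+\mathrm{tr}Y_t+\partial_t\qquad(1\le t\le s),\\
(2-\sigma)(1-\sigma u)&=1-\sigma+u+\partial_{s+1},\\
\mathrm{tr}(E_*^\dagger G_*E_*)&=\mathrm{tr}Y_*-\textstyle\sum_{t=0}^{s+1}\omega^t\partial_t .
\end{aligned}$$

For example, $\mathrm{tr}(E_2^\dagger G_tE_2)=\mathrm{tr}Y_t-|\beta_t(\widetilde W)|^2+|\beta_t(\widetilde W-W)|^2$, and the terms for $E_1$ and $E_3$ are analogous.

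Add these identities with weights $1$, $\omega^t$, $\omega^{s+1}$ and $1$. All the $\partial_t$ cancel, leaving

$$\langle S^*,X\rangle=\langle C,X\rangle+1+2L^2\sum_{t=1}^s\omega^t+\omega^{s+1}-\omega^{s+1}\sigma .$$

Here $S^*$ is block diagonal. Its blocks are $\omega^t\Lambda_t/n_t'$ at $G_t$, then $E_*E_*^\dagger/p_*$ at $G_*$, then $\omega^{s+1}(2-\sigma)I/p_0$ at $(1-\sigma u)I$, and zero elsewhere. Thus $S^*\succeq0$, $\|S^*\|=O(1/p_0)$ and $\langle S^*,X^*\rangle=0$. By (2.1), the optimal value is a fixed number plus $\omega^{s+1}\sigma$.

### D.4 Real form and normalization

Apply the map

$$H\mapsto\begin{pmatrix}\mathrm{Re}H&-\mathrm{Im}H\\ \mathrm{Im}H&\mathrm{Re}H\end{pmatrix}$$

to the affine space and to $C$ and $S^*$. It preserves positivity and operator norms, and it doubles inner products. Let $n_0=\Theta(p_0)$ be the resulting size.

Multiply the affine space by $c/\sqrt{n_0}$, and multiply $C$ and $S^*$ by $cp_0/\sqrt{n_0}$. All three operator norms are now at most $n_0^{-1/2}$. The optimal value changes by a factor $\Theta(1)$, so $\delta_0\ge c\,\omega^{s+1}\ge\bar c^{\,-k}$. Finally, Bob describes the affine space by an orthonormal system of equations in $\mathbb S^{n_0}$. ∎

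## Appendix E Proof of Proposition 4.3

Let $X_b$ be the least-norm solution of $\mathcal A(X)=b$, so that $\|X_b\|_F\le1$. Define

$$\mathcal D=\{\mathcal A^*(y):\|y\|_1\le R_y,\ \|y\|_2\le2\},\qquad \Phi(M)=\langle X_b,M\rangle-\|N(M)\|_F^2/\epsilon,$$

where $N(M)$ is the positive part of $M-C$. On $\mathcal D$ we have

$$\langle X_b,M\rangle=\langle X^*,M\rangle\le\mathrm{OPT}+\|N(M)\|_F .$$

Also $\Phi(\mathcal A^*(y^*))=\mathrm{OPT}$. Hence $\mathrm{OPT}\le\max_{\mathcal D}\Phi\le\mathrm{OPT}+\epsilon/4$.

The function $\Phi$ is concave, with gradient $X_b-2N(M)/\epsilon$. Put $\eta=c\epsilon^2$. Suppose that at each point we can find a matrix $\widehat N$ with

$$\|\widehat N\|_F\le4,\qquad\sup_{M'\in\mathcal D}|\langle\widehat N-N(M),M'\rangle|=O(\eta). \tag{E.1}$$

Then $O(\epsilon^{-4})$ steps of projected gradient ascent give an averaged iterate within $\epsilon/4$ of the maximum.

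To obtain (E.1), note that $V=M-C$ has a one-query block-encoding with normalization $3$. Applied to half of a maximally entangled state, it produces the flagged component $\mathrm{vec}(V)/(3\sqrt n)$. Uniform singular value amplification [23] raises this to $\mathrm{vec}(V)/6$, up to error $\eta$, with $\widetilde O(\sqrt n)$ queries.

Next take a bounded polynomial that approximates the step function within $\eta$ outside $[-\eta/\sqrt n,\eta/\sqrt n]$. Its degree is $\widetilde O(\sqrt n/\eta)$. Apply it to $V/3$ on the first register by singular value transformation [23]. The flagged component becomes $\mathrm{vec}(\widetilde N)/12$, where $\|\widetilde N-N(M)\|_F=O(\eta)$.

Superpose this state with an orthogonal reference state. Each $\langle A^{(i)},\widetilde N\rangle$ is then the expectation of an observable of constant Frobenius norm. Classical shadows [24] estimate all $m$ of these within $\eta/R_y$ from $\widetilde O(R_y^2/\eta^2)$ copies. Any $\widehat N$ of Frobenius norm at most $4$ that is consistent with the estimates satisfies (E.1). The statistical error is multiplied by at most $R_y$, and the preparation error by at most $2$.

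Finally, the probability of the flag gives $\|N(M)\|_F^2$ within $O(\eta)$ from $\widetilde O(\eta^{-2})$ copies. This evaluates $\Phi$ at the averaged iterate within $\epsilon/4$. Logarithmic repetition makes all the estimates succeed together. ∎
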